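# Online Matching with Unknown Poisson Arrivals: The Price of Underrepresented Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study edge-weighted online matching when the item types are known, their Poisson arrival rates are unknown, and historical data cover an $h$ fraction of the planning horizon. Existing guarantees that exploit this model need every type to be frequent. We ask how the optimal competitive ratio depends on the *number* $k$ of underrepresented types. For $0\le h\le 1/5$, we prove that it is
$$\frac{1+h}{e}+\Theta\big(k^{-2/3}\big).$$
One efficient algorithm attains this bound without knowing $k$, for any number of bins and of other types. It beats $1/e$ on every instance even without history. Letting $k$ grow shows that the worst-case ratio with history is exactly $(1+h)/e$, a value previously established only for a single bin. For a single bin, our expansion holds for every $h<1/(e-1)$.

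*Key words:* Online Matching, Unknown Poisson Arrivals, Data Quality, Competitive Ratio

## 1. Introduction

In edge-weighted online matching, items arrive one at a time. Each must immediately be rejected or placed in an empty bin, for a reward that depends on the item and the bin. This is the unit-demand, unit-capacity case of the online generalized assignment problem. A task platform is a typical example: it knows its categories of workers and the value of each for each task, but not how often each category will appear.

Li, Wang and Yan (2023) model this situation by $m$ types with unknown Poisson rates. They identify two properties of the historical data that govern performance: its quantity $h$, and its quality, which they describe by the number of underrepresented agents. Their bounds, however, depend on the expected number of arrivals of the *rarest* type, which must exceed a multiple of $\ln m$. One rare type therefore removes the benefit of estimation. What remains, for small $h$, is the random-order guarantee $e^{-e^{-h}}$, which equals $1/e$ when $h=0$.

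In this paper, we determine how the optimal ratio depends on the number of rare types. First, we give an algorithm with ratio $(1+h)/e+\Omega(k^{-2/3})$ for $h\le1/5$ (Theorem 1). Second, we show that neither the first term nor the exponent can be improved (Theorem 2). Our constants are small and have not been optimized. For several bins and $h>1/5$, we do not determine the ratio.

The exponent has an informal explanation. Suppose the items competing for a bin are spread over about $G$ rare types. A repeated type reveals that a competitor is common, which is worth about $1/G$. The position of a type among those not yet seen indicates whether something better can still arrive, which is worth about $(G/k)^2$. The two signals balance at $G=k^{2/3}$.

The main difficulty is that, with several bins, the optimal matching can change erratically over time, which corrupts both signals. We show that any such instability produces a proportional surplus for a second algorithm, and we randomize between the two.

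### 1.1. Related Work

Kesselheim et al. (2013) obtained the ratio $1/e$ for weighted matching in random order by following an optimal matching of the items seen so far. Reiffenhäuser (2019) obtained the same ratio by re-solving on the unused bins, through an independence property. Our Lemma 1 is a Poisson version of their arguments. Kaplan et al. (2020) added a historical sample to the secretary problem, and Zhang et al. (2022) did so for matching. To our knowledge, the best previous matching guarantee for arbitrary rates and $h\le1/5$ is $e^{-e^{-h}}$, obtained from Corollary 1 of Li et al. (2023) by omitting its LP phase. It falls short of $(1+h)/e$ by $\Theta(h^3)$ and gains nothing from a finite set of types.

For a single choice from an unknown distribution, Correa et al. (2019) proved by a Ramsey argument that $1/e$ is optimal. Correa et al. (2021) showed that $(1+h)/e$ is optimal for $h\le1/(e-1)$. Gravin et al. (2023) study how much a bounded set of values helps in ordinal problems. The idea of making acceptance depend on the position of a value goes back at least to Cover (1987). Fischer and Schewior (2026) study a single choice when the distribution is drawn from a known finite list, and parametrize the ratio by the length of that list.

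Theorem 2 belongs to this single-choice literature, and its role here is to certify the exponent. It combines uniform distributions with an unknown endpoint, as in Samuels (1981), with a linear program in the style of Buchbinder et al. (2014). Our main contribution is Theorem 1, which allows arbitrary rate vectors and arbitrary graphs.

## 2. Preliminaries

There is a finite set $U$ of unit-capacity bins and a set $V$ of $m$ types. Placing a type-$v$ item in bin $u$ earns a known reward $w_{uv}\ge0$. Types arrive according to independent Poisson processes with unknown rates $\lambda_v>0$. We scale the planning horizon to length one.

**Historical data.** The history occupies the interval $[0,h)$, and decisions are made during $[h,H]$, where $H=1+h$. Put $s=H/e$. Except in Theorem 2 we assume $h<1/(e-1)$, so that
$$\max\{h,1/3\}<s<0.6,\qquad H<1.6 .$$
The vector $n(t)$ counts the arrivals of each type in $[0,t]$.

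**Underrepresented types.** A type is *underrepresented* if $\lambda_v<3\ln m$. It is *missing* if $n_v(1/3)=0$. The expected number of missing types is
$$\kappa=\sum_v e^{-\lambda_v/3}.$$
If at most $k$ types are underrepresented, then $\kappa\le k+1$.

**Competitive ratio.** OPT is the expected weight of an optimal matching of the items arriving in $[h,H]$. The competitive ratio of an algorithm on a class of instances is the infimum, over that class, of its expected reward divided by OPT.

**Optimal assignments.** Given counts $n$ and a set $A\subseteq U$, an assignment gives each bin a type in $V$ or a dummy type $0$ of zero reward. It uses each $v\in V$ at most $n_v$ times and gives type $0$ to all bins outside $A$. Let $\sigma(n,A)$ be the maximum-weight assignment, made unique by a fixed infinitesimal perturbation of the weights.

The *occupant* of $u$ at time $t$ is $\sigma_u(t)=\sigma_u(n(t),U)$. Define
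$$q_{uv}(t)=\frac{\Pr[\sigma_u(t)=v]}{t\lambda_v},\qquad x_{uv}=\lambda_vq_{uv}(1).$$
Then
$$\sum_uq_{uv}(t)\le1,\qquad \sum_v\lambda_vq_{uv}(t)\le\frac1t,\qquad \mathrm{OPT}=\sum_{u,v}w_{uv}x_{uv}.$$
Each bin orders the types by decreasing reward, with a fixed tie-breaking rule and the dummy last. Let $\alpha_{uv}(t)$ be the probability that $\sigma_u(t)$ is strictly above $v$ in the order of $u$.

### 2.1. Important Lemmas

A *hit process* starts at a time $t_0>0$. Let $Z_u(t)$ count the hits on bin $u$ since $t_0$. In the *full* process, $A(Z)=U$. In the *residual* process, $A(Z)=\{u:Z_u=0\}$. Hits arise in two ways.

- When a type-$v$ item arrives at time $t$, compute $\sigma(n(t),A(Z))$. The item hits at most one bin, choosing each bin assigned to $v$ with probability $1/n_v(t)$.
- While a bin is assigned type $0$, it receives dummy hits at rate $1/t$.

**Lemma 1 (Hit Counts).** *In both processes:*

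1. *The $Z_u(t)$ are independent Poisson variables of mean $\ln(t/t_0)$, and $Z(t)$ is independent of $n(t)$.*
2. *Hits on $u$ at time $t$ with $Z(t-)=z$ and $n(t)=n$ have intensity $\Pr[n(t)=n]\Pr[Z(t)=z]/t$. Their type is $\sigma_u(n,A(z))$.*

*In the full process, a type-$v$ item arriving at time $t$ hits $u$ with probability $q_{uv}(t)$, and $\Pr[n_v(t)\ge1]\le2(1-q_{uv}(t))$.*

The full process does not depend on $Z$, so for it the lemma also applies from any later starting time.

**Lemma 2 (Monotonicity).** *If $\sigma_u(n,U)=v\in V$, then $\sigma_u(n+e_v,U)=v$.*

## 3. Online Matching with Underrepresented Types

Throughout this section we assume that
$$h\le1/5,\qquad\text{or}\qquad |U|=1\ \text{ and }\ h<1/(e-1).\tag{A}$$

Algorithm 1 uses constants $c,R,\varepsilon>0$ that depend only on $h$. We require $c\le s-\max\{h,1/3\}$ and $R\ge1$. Put $F(z)=s-cz^{-1/3}$.

---

**Algorithm 1.** With probability $1-\varepsilon$ use the re-matching mode. Otherwise use the screening mode.

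*Re-matching mode.* Reject all items before time $s$. Run the residual hit process from time $s$, and place each item in the bin it hits, if any.

*Screening mode.* Draw $\xi$ uniformly from $[1/3,2/3]$ and run the full hit process from time $1/3$. Each bin $u$ acts as follows.

1. Let $r_{uv}$ be $R$ plus the number of missing types at or above $v$. Type $v$ *opens* at time $F(r_{uv})$, and the dummy opens at time $s$. Ignore every hit whose type has not yet opened.
2. Call a type-$v$ hit at time $t$ *redundant* if $v\ne0$ and $n_v(t)\ge2$, or if $t>\xi$ and $v$ is strictly below $\sigma_u(\xi)$.
3. Accept the first non-ignored hit unless it is redundant. If it is redundant, accept each later non-ignored hit with probability $1/2$.
4. On accepting a hit, take its item, if it has one, and close the bin.

---

No type opens before time $h$, so the algorithm never accepts a historical item. Each arrival or hit requires $O(1)$ matching computations, and the expected number of dummy hits is $O(|U|)$.

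### 3.1. Re-matching Mode

For $\theta\ge0$, let $X_u(\theta)=\sum_{v:w_{uv}>\theta}x_{uv}$. We measure congestion and instability by
$$Q=\sum_u\int_0^\infty X_u(\theta)^2\,d\theta,\qquad B(\tau)=\sum_{u,v}w_{uv}\lambda_vq_{uv}(\tau)\big(1-q_{uv}(1)\big).$$
The next lemma says that a congested bin cannot have reliable partners. It is a form of the converse Jensen inequality of Huang and Shu (2021).

**Lemma 3.** *With $X=X_u(\theta)$, we have $\sum_{v:w_{uv}>\theta}x_{uv}q_{uv}(1)\le X-X^2/2$.*

Let $g(t,p)$ be the expected weight of $\sigma(n(t),A)$ when $A$ contains each bin independently with probability $p$.

**Lemma 4.** *For $t\le1$, $0\le\gamma\le t(1-p)$ and $\tau\ge1/3$,*
$$g(t,p)/p\ \ge\ t\,\mathrm{OPT}+\tfrac12(1-t)\gamma(1-\gamma)\,Q,\tag{1}$$
$$g(t,p)/p\ \ge\ t\,\mathrm{OPT}+\tfrac1{12}(1-t)\gamma\,B(\tau).\tag{2}$$
*For $t\ge1$,*
$$g(t,p)/p\ \ge\ t\,\mathrm{OPT}-\tfrac12(t^2-1)\,Q.\tag{3}$$

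Write the expected reward of the re-matching mode as $s\,\mathrm{OPT}+\Sigma$. Define the error of an edge by
$$\mathrm{err}_{uv}=\int_{1/3}^H\big(1-q_{uv}(\tau)+\alpha_{uv}(\tau)\big)\,d\tau .$$

**Lemma 5.** *Under (A), $\Sigma\ge0$ and $\sum_{u,v}w_{uv}x_{uv}\,\mathrm{err}_{uv}\le C_1\Sigma$, where $C_1$ depends only on $h$.*

In particular, the re-matching mode alone is $(1+h)/e$-competitive.

### 3.2. Screening Mode

Declining a hit helps only if the bin then stays open. Let $K_\tau$ count the hits on $u$ during $(\tau,H]$ in the full process. A bin that declines its first non-ignored hit at time $\tau$ survives with conditional probability at least $2^{-K_\tau}$.

**Lemma 6.** *Let $\tau\in[1/3,H]$. Every event $E$ satisfies*
$$\mathbb E\big[\mathbf 1_E\,2^{-K_\tau}\big]\ge\Pr[E]^2/5.\tag{4}$$
*If $S\subseteq V$ and $\Gamma\ge\max\{1,\sum_{v\in S}e^{-\lambda_v/3}\}$, then*
$$\sum_{v\in S}\mathbb E\big[\mathbf 1\{\sigma_u(\tau)=v,\ n_v(\tau)\ge2\}\,2^{-K_\tau}\big]\ \ge\ \frac{\Pr[\sigma_u(\tau)\in S]^2}{1000\,\Gamma}.\tag{5}$$

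Let $\lambda_vP_{uv}$ be the probability that the screening mode places a type-$v$ item in $u$.

**Lemma 7.** *For suitable $c$ and $R$, there are $c_2,C_2>0$, depending only on $h$, such that every edge satisfies*
$$P_{uv}\ \ge\ s+c_2(1+\kappa)^{-2/3}-C_2\,\mathrm{err}_{uv}.$$

### 3.3. Competitive Ratio Analysis

The surplus in Lemma 5 pays for the errors in Lemma 7.

**Theorem 1.** *Under (A), there is $c_3>0$, depending only on $h$, such that on every instance Algorithm 1 has expected reward at least*
$$\Big(\frac{1+h}{e}+\frac{c_3}{(1+\kappa)^{2/3}}\Big)\mathrm{OPT}.$$

## 4. Analysis for Special Cases

### 4.1. A single bin

One bin suffices to show that Theorem 1 is tight.

**Theorem 2.** *Let $h\in[0,1]$ and $m\ge2$. There are rewards for one bin and $m$ types such that every online algorithm has competitive ratio at most $(1+h)/e+O(m^{-2/3})$ over the unknown rates. The implied constant is absolute.*

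### 4.2. At most $k$ underrepresented types

Applying Theorem 1 with $\kappa\le k+1$ and Theorem 2 with $m=k$ answers our question.

**Corollary 1.** *Fix $h\in[0,1/5]$. For $k\ge2$, the optimal competitive ratio on instances with at most $k$ underrepresented types is*
$$\frac{1+h}e+\Theta(k^{-2/3}).$$
*The same holds on instances with at most $k$ types in total. On unrestricted instances the optimal ratio is exactly $(1+h)/e$. For a single bin, all three statements hold for each fixed $h<1/(e-1)$.*

## 5. Conclusions

In the range we cover, the quantity of data determines the leading term of the optimal ratio, and the number of underrepresented types determines the next term. The algorithm stops exploring at a different time for each edge: the fewer unseen types could outbid an item, the earlier that item becomes acceptable. It remains open whether several bins behave like one throughout $1/5<h<1/(e-1)$.

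## Appendix A: Proofs for Section 2

### A.1. Proof of Lemma 1

Let $\mu$ be the law of $n(t)$, and let $b$ be the claimed law of $Z(t)$. We have
$$\lambda_v\,\mu(n-e_v)=n_v\,\mu(n)/t.\tag{6}$$
Suppose $(n(t),Z(t))$ has law $\mu\otimes b$. Then the intensity in part 2 is $\mu(n)b(z)/t$, by (6) for a real hit and by definition for a dummy hit.

Relative to the arrival process alone, these hits divert probability from $(n,z)$ to $(n,z+e_u)$. The right side of the forward equation at $(n,z)$ is therefore
$$\dot\mu(n)b(z)+\frac{\mu(n)}t\sum_u\big(b(z-e_u)-b(z)\big)=\frac{d}{dt}\big(\mu(n)b(z)\big).$$
The product law is correct at $t_0$, and the jump rates are bounded. Uniqueness of the solution proves parts 1 and 2.

In the full process, a type-$v$ item arriving at $t$ hits $u$ with probability
$$\mathbb E\left[\frac{\mathbf 1\{\sigma_u(n(t)+e_v,U)=v\}}{n_v(t)+1}\right].$$
This equals $q_{uv}(t)$ by (6), and it is at most $1-\frac12\Pr[n_v(t)\ge1]$. □

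### A.2. Proof of Lemma 2

Let $\sigma=\sigma(n,U)$ and $\sigma'=\sigma(n+e_v,U)$, and suppose $\sigma_u=v\ne\sigma'_u$. On the vertex set $V\cup\{0\}$, draw an arc $\sigma_{u'}\to\sigma'_{u'}$ for every bin $u'$ where the assignments differ. Decompose the arcs into cycles and simple paths, each path going from a type used more by $\sigma$ to a type used more by $\sigma'$.

The piece containing the arc of $u$ leaves $v$. It is therefore a cycle, or a path that does not end at $v$. Exchange $\sigma$ and $\sigma'$ on the bins of this piece.

In $\sigma$, only the count of the end type of the path can grow, and it stays at most its count under $\sigma'$. That type is not $v$, so the new assignment is feasible for $n$. In $\sigma'$, only the count of the start type can grow, and it stays at most its count under $\sigma$. Both new assignments are thus feasible, and the sum of their perturbed weights is unchanged. This contradicts uniqueness. □

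## Appendix B: Proofs for Section 3

### B.1. Proof of Lemma 3

Lay the types with $w_{uv}>\theta$ along $[0,\infty)$ as consecutive intervals of length $\lambda_v$, in decreasing order of $q_{uv}(1)$. Let $f$ equal $q_{uv}(1)$ on the interval of $v$, and zero after the last interval.

A set of types can supply the occupant only if one of them arrives. Hence $\int_0^zf\le1-e^{-z}$ at each endpoint $z$, and by concavity at every $z$. It follows that
$$\int_0^zf\le\min\{X,1-e^{-z}\}=\int_0^zf^*,\qquad\text{where } f^*(z)=e^{-z}\,\mathbf 1\{1-e^{-z}\le X\}.$$
Both functions are nonnegative and nonincreasing, so both are mixtures of indicators of initial intervals. Therefore
$$\int f^2\le\int ff^*\le\int(f^*)^2=X-X^2/2 .$$
The left side is the sum in the lemma. □

### B.2. Proof of Lemma 4

Take the items arriving in $[0,1]$, and realize $\sigma(n(1),U)$ as a matching $M$. Each type-$v$ item independently draws at most one *backup* bin, choosing $u$ with a probability $d_{uv}$ specified below.

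For $t\le1$, keep each item with probability $t$ and each bin with probability $p$, independently. A kept item applies to its partner in $M$ if that partner exists and is kept. Otherwise it applies to its backup. Each kept bin takes its best applicant. The resulting matching has expected weight at most $g(t,p)$.

Fix $u$ and $\theta$, and put $L=\{v:w_{uv}>\theta\}$ and $X=X_u(\theta)$. Let $I$ indicate that the partner of $u$ has its type in $L$. Let $K$ count the items with type in $L$ and backup $u$, and let $K'$ count those other than the partner of $u$. Then $K$ is Poisson, $K-K'\in\{0,1\}$, and
$$\mathbb EI=X,\qquad \mathbb EK=\sum_{v\in L}\lambda_vd_{uv},\qquad \mathbb E[K-K']=\sum_{v\in L}x_{uv}d_{uv}.$$

Condition on the items, on $M$, on the backups, and on keeping $u$. The $K'$ items have distinct partners other than $u$, or no partner. They therefore apply to $u$ independently of one another and of the partner of $u$, each with probability at least $t(1-p)\ge\gamma$. So $u$ earns more than $\theta$ with probability at least
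$$1-(1-tI)(1-\gamma)^{K'}\ \ge\ tI+(1-t)\big(1-(1-\gamma)^{K'}\big).$$
In each case below, we finish by integrating over $\theta$ and summing over $u$.

*Inequality (1).* Take $d_{uv}=q_{uv}(1)$, so that $\mathbb EK=X$. By Lemma 3,
$$\mathbb E\big[1-(1-\gamma)^{K'}\big]\ \ge\ 1-e^{-\gamma X}-\gamma\,\mathbb E[K-K']\ \ge\ \tfrac12\gamma(1-\gamma)X^2 .$$

*Inequality (2).* Take $d_{uv}=q_{uv}(\tau)/3$, so that $\mathbb EK\le1$. Then
$$\mathbb E(K'-1)^+\le\mathbb E\binom K2\le e\Pr[K=2]\le e\Pr[K'\ge1].$$
Hence $\mathbb EK'\le4\Pr[K'\ge1]$, and
$$\mathbb E\big[1-(1-\gamma)^{K'}\big]\ge\frac\gamma4\,\mathbb EK'=\frac\gamma{12}\sum_{v\in L}\lambda_vq_{uv}(\tau)\big(1-q_{uv}(1)\big).$$

*Inequality (3).* Now $t\ge1$. Let the items from $[0,1]$ apply to their partners in $M$, and let each later type-$v$ item apply to $u$ with probability $q_{uv}(1)$. A kept bin earns more than $\theta$ with probability
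$$1-(1-X)e^{-(t-1)X}\ \ge\ tX-\tfrac12(t^2-1)X^2,$$
where we used $e^{-z}\le1-z+z^2/2$. □

### B.3. Proof of Lemma 5

By Lemma 1, the re-matching mode earns reward at rate $g(t,s/t)/t$. Since $\int_s^H(s/t)\,dt=s$,
$$\Sigma=\int_s^H\frac s{t^2}\left(\frac{g(t,s/t)}{s/t}-t\,\mathrm{OPT}\right)dt.\tag{7}$$
Implied constants in this proof depend only on $h$. We first show that $\Sigma$ is at least a positive multiple of $Q$.

*The case $h\le1/5$.* Here $s<9/20$, so (1) applies with $\gamma=(t-9/20)^+$. We compute
$$\int_{9/20}^1\frac{(1-t)(t-\frac9{20})(\frac{29}{20}-t)}{t^2}\,dt=\frac{1021}{400}\ln\frac{20}9-\frac{319}{160}>0.044$$
and
$$\int_1^H\frac{t^2-1}{t^2}\,dt=\frac{h^2}H\le\frac1{30}.$$
Thus (1), (3) and (7) give $\Sigma\ge sQ/200$.

*The case of one bin.* Here $g(t,p)/p=\int_0^\infty\big(1-(1-X)^t\big)d\theta$, with $X=X_u(\theta)$. For every $t>0$, Taylor's formula gives
$$1-(1-X)^t-tX=t(1-t)\int_0^X(X-z)(1-z)^{t-2}dz\ \ge\ t(1-t)\int_0^X\frac{X-z}{1-z}\,dz.$$
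The inequality holds because $(1-t)\big((1-z)^{t-1}-1\big)\ge0$. The last integral does not depend on $t$ and is at least $X^2/2$. Also $\int_s^H\frac{1-t}t\,dt=s-h>0$. Hence $\Sigma\ge s(s-h)Q/2$.

In both cases $\Sigma\ge0$ and $Q=O(\Sigma)$. Next, substitute (2) with $\gamma=t-s$, together with (3), into (7). This gives
$$B(\tau)=O(\Sigma+Q)=O(\Sigma)$$
uniformly in $\tau\in[1/3,H]$.

It remains to bound the two parts of the error. Since $g(\tau,1)=\tau\sum w_{uv}\lambda_vq_{uv}(\tau)$,
$$\sum_{u,v}w_{uv}x_{uv}\big(1-q_{uv}(\tau)\big)=B(\tau)+\mathrm{OPT}-\frac{g(\tau,1)}\tau\le B(\tau)+O(Q),$$
by (1) and (3) with $p=1$. For the second part,
$$\alpha_{uv}(\tau)\le\tau\sum_{v'\text{ above }v}\Big(x_{uv'}+\lambda_{v'}q_{uv'}(\tau)\big(1-q_{uv'}(1)\big)\Big).$$
Multiply by $w_{uv}x_{uv}$ and sum. We have $Q=\sum_{u,v,v'}\min\{w_{uv},w_{uv'}\}x_{uv}x_{uv'}$ and $\sum_vx_{uv}\le1$, and $w_{uv}\le w_{uv'}$ whenever $v'$ is above $v$. Therefore
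$$\sum_{u,v} w_{uv}x_{uv}\alpha_{uv}(\tau)\le\tau\big(Q+B(\tau)\big).$$
Integrating over $\tau$ completes the proof. □

### B.4. Proof of Lemma 6

Lemma 1 gives $\mathbb E\,2^{K_\tau}=H/\tau\le5$. The Cauchy–Schwarz inequality gives
$$\Pr[E]^2\le\mathbb E\big[\mathbf 1_E2^{-K_\tau}\big]\;\mathbb E\big[\mathbf 1_E2^{K_\tau}\big],\tag{8}$$
which proves (4).

For $v\in S$, let $E_v$ be the event in (5). Put $y_v=\Pr[\sigma_u(\tau)=v]$ and $p_i=\Pr[n_v(\tau)\ge i]$. Every Poisson variable satisfies $p_2\ge p_1^2/2$, as one checks by differentiating in the mean. By Lemma 2, $\Pr[\sigma_u(\tau)=v\mid n_v(\tau)=i]$ is nondecreasing in $i$. Hence
$$\Pr[E_v]\ge y_v\,p_2/p_1 .$$
The event $E_v$ implies $n_v(H)\ge2$, and $K_\tau$ is independent of $n(H)$ by Lemma 1. Thinning gives $p_2\ge(\tau/H)^2\Pr[n_v(H)\ge2]$. Thus $\mathbb E[\mathbf 1_{E_v}2^{K_\tau}]\le125\,p_2$, and (8) yields
$$\mathbb E\big[\mathbf 1_{E_v}2^{-K_\tau}\big]\ge y_v^2/250 .$$

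Let $Y_1$ be the sum of $y_v$ over the types of $S$ with $\lambda_v\le1$, and let $Y_2$ be the sum over the rest. The first group has at most $2\Gamma$ types, so it contributes at least $Y_1^2/(500\Gamma)$ to (5).

In the second group, $p_2/p_1\ge(1-e^{-1/3})/2>1/8$. Applying (4) to the union of its disjoint events $E_v$ gives a contribution of at least $Y_2^2/320$. The total is at least $(Y_1+Y_2)^2/(1000\Gamma)$. □

### B.5. Proof of Lemma 7

We choose $c$ small first, and then $R$ large in terms of $c$. Fix an edge $(u,v)$ and put
$$r=\mathbb E\,r_{uv}\in[R,R+\kappa],\qquad G=r^{2/3},\qquad\delta=1/G .$$

**Step 1: Opening times.** Call a type $v'$:

- *high* if it is strictly above $v$;
- *far* if it is the dummy or $\mathbb E\,r_{uv'}\ge r+5G$;
- *near* otherwise.

In the order of $u$, the high types precede the near types, which precede the far types. The near types satisfy $\sum e^{-\lambda_{v'}/3}\le5G+1\le6G$. Define
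$$a=F(r-cG),\qquad W=[a,a+c\delta],\qquad J=[2/3,5/6].$$

Let $\mathcal G$ be the event that $|r_{uv}-r|\le cG$ and that the highest real far type $v'$, if there is one, has $r_{uv'}\ge r+4G$. Each of these variables is $R$ plus a sum of independent indicators, and has mean at most $2r$. For large $R$, Chernoff's bound gives
$$\Pr[\mathcal G^c]\le4\exp(-c^2r^{1/3}/6)\le c^2\delta .$$
For large $R$, we also have $c\delta^2/4\le F'\le c\delta^2/2$ on $[r-G,r+4G]$, and $(s-a)^2\le\frac43c^2\delta$.

Consequently $W\subseteq[1/3,s]$. On $\mathcal G$, type $v$ opens during $[a,a+c^2\delta]$, only high types can open before $a$, and no far type opens before $a+c\delta$.

**Step 2: Acceptance probability.** Let $\tau_1$ be the time of the first hit on $u$ after $a$, whether ignored or not. For $t\ge a$, define
$$\begin{aligned}
\omega_1(t)&=\mathbf 1\{\tau_1\ge t\},\\
\omega_2(t)&=\mathbf 1\{\tau_1\in W,\text{ that hit is far, and it is the only hit on }u\text{ in }[a,t)\},\\
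\omega_3(t)&=\mathbf 1\{\tau_1\in J,\text{ that hit is redundant, and }t>5/6\}\cdot2^{-1-\ell},
\end{aligned}$$
where $\ell$ counts the hits on $u$ in $(\tau_1,t)$. At most one of the three is nonzero.

Suppose $\mathcal G$ holds and no high type hits $u$ before $a$. Then all hits before $a$ are ignored. Given the arrivals, the hits and $\xi$, a non-redundant type-$v$ hit at a time $t\ge a+c^2\delta$ is then accepted with probability at least $\omega_1(t)+\omega_2(t)+\omega_3(t)$.

By the Poisson arrival formula, $P_{uv}$ is the integral over $t$ of the probability that a type-$v$ item inserted at time $t$ is placed in $u$. Apart from $\mathcal G^c$, the exceptions to the preceding paragraph are bounded using Lemma 1.

- The item misses $u$, or repeats its type, with probability at most $3(1-q_{uv}(t))$.
- A high type hits $u$ before $a$ with probability at most $3\int_{1/3}^H\alpha_{uv}$.
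- The occupant $\sigma_u(\xi)$ is high with probability at most $3\int_{1/3}^H\alpha_{uv}$.

Put $I_j=\int_a^H\mathbb E\,\omega_j(t)\,dt$. Discarding the interval $[a,a+c^2\delta]$ and the event $\mathcal G^c$ costs at most $3c^2\delta$. Hence
$$P_{uv}\ge I_1+I_2+I_3-3c^2\delta-10\,\mathrm{err}_{uv}.\tag{9}$$
The function $z\ln(H/z)$ has maximum $s$ at $z=s$, and its second derivative is at least $-3$ for $z\ge1/3$. Thus
$$I_1=a\ln(H/a)\ge s-\tfrac32(s-a)^2\ge s-2c^2\delta.\tag{10}$$

**Step 3: The gain.** We claim that, for an absolute constant $c_1>0$,
$$I_2+I_3+\mathrm{err}_{uv}\ge c_1c\,\delta.\tag{11}$$
By Lemma 1, $\tau_1$ has density $a/\tau^2$ on $[a,H]$. Given $\tau_1=\tau$, the vector $n(\tau)$ has its unconditional law and the hit has type $\sigma_u(\tau)$. By the Markov property, $n(\tau)$ and the subsequent hits then have their unconditional joint law. Since $H-5/6\ge1/6$, we also have
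$$I_3\ge\tfrac1{12}\,\mathbb E\big[\mathbf 1\{\tau_1\in J,\text{ redundant}\}\,2^{-K_{\tau_1}}\big].\tag{12}$$
Now $\Pr[\tau_1\in J]=3a/10\ge1/10$. So for one of the three classes, the hit at $\tau_1$ lies in $J$ and belongs to that class with probability at least $1/30$.

*High class.* On $J$ we have $a/\tau^2\le3/2$. Hence $\mathrm{err}_{uv}\ge\int_J\alpha_{uv}\ge1/45$.

*Near class.* Let $\nu(\tau)$ be the probability that $\sigma_u(\tau)$ is near. Then $\int_J(a/\tau^2)\,\nu\ge1/30$, so $\int_J(a/\tau^2)\,\nu^2\ge1/900$ by Cauchy–Schwarz. Inequalities (12) and (5), with $\Gamma=6G$, give
$$I_3\ge\frac{\delta}{12\cdot6000\cdot900}.$$

*Far class.* Let $W_1$ consist of the times $\tau\in W$ at which $\sigma_u(\tau)$ is far with probability at least $1/60$, and let $W_2=W\setminus W_1$.

Take $\tau\in W_1$ and $\tau<t<\tau+1/360$. A hit in $(\tau,t)$ has probability at most $1/120$. So with probability at least $1/120$, the occupant at $\tau$ is far and no such hit occurs. Since $a/\tau^2\ge1/2$ on $W$,
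$$I_2\ge\frac{|W_1|}{2\cdot120\cdot360}.$$

Next, condition on a value $\xi\in W_2$; recall that $\xi$ is independent of the arrivals and hits. With probability at least $1/30-1/60$, the hit at $\tau_1$ is far and lies in $J$, while $\sigma_u(\xi)$ is not far. That hit is redundant. We have $K_{\tau_1}\le K_a$, and $\xi$ has density $3$. Hence (4) and (12) give
$$I_3\ge\frac{3|W_2|}{12\cdot5\cdot60^2}.$$
Since $|W_1|+|W_2|=c\delta$, the claim holds in this case as well.

Combining (9)–(11) gives
$$P_{uv}\ge s+(c_1c-5c^2)\,\delta-11\,\mathrm{err}_{uv}.$$
Choose $c\le c_1/10$ and use $\delta\ge R^{-2/3}(1+\kappa)^{-2/3}$. □

### B.6. Proof of Theorem 1

We have $P_{uv}\ge0$ and $\lambda_v\ge x_{uv}$. By Lemmas 5 and 7, the screening mode earns
$$\sum_{u,v}w_{uv}\lambda_vP_{uv}\ \ge\ \sum_{u,v}w_{uv}x_{uv}P_{uv}\ \ge\ \big(s+c_2(1+\kappa)^{-2/3}\big)\mathrm{OPT}-C_1C_2\Sigma .$$
The re-matching mode earns $s\,\mathrm{OPT}+\Sigma$. With $\varepsilon=1/(1+C_1C_2)$, the terms in $\Sigma$ cancel. The theorem follows with $c_3=\varepsilon c_2$. □

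## Appendix C: Proofs for Section 4

### C.1. Proof of Theorem 2

Put $\delta=m^{-2/3}$, and give type $j\in\{1,\dots,m\}$ the reward $\delta^{-2j}$. In instance $\mathcal I_i$, the types $j\le i$ have rate $\delta$ and the others have rate zero. For a fixed algorithm, its reward and OPT are continuous in the rates, so a guarantee for positive rates extends to these instances. All implied constants below are absolute.

**Step 1: A linear program.** Fix a $\rho$-competitive algorithm. Let $a_i(t)$ be the probability, under $\mathcal I_{i-1}$, that it has accepted nothing before $t$ and would accept a type-$i$ item presented at $t$. Set $a_i(t)=0$ for $t<h$.

Under $\mathcal I_i$, type $i$ arrives at least twice with probability $O(\delta^2)$. Measured in units of the reward of type $i$, the algorithm therefore earns at most $\delta\int_0^Ha_i+O(\delta^2)$, while $\mathrm{OPT}\ge1-e^{-\delta}$. Hence
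$$\int_0^Ha_i(t)\,dt\ge\rho-O(\delta).\tag{13}$$

Under $\mathcal I_{i-1}$, and for $j<i$, consider the event that the first arrival among the types $j,\dots,i-1$ has type $j$ and is accepted. Its time has density $\delta e^{-\delta(i-j)\tau}a_j(\tau)$. These events are disjoint, so
$$a_i(t)+\sum_{j<i}\int_0^t\delta e^{-\delta(i-j)\tau}a_j(\tau)\,d\tau\le1.\tag{14}$$

**Step 2: A dual solution.** Let $\phi(z)=\sin^2(\pi z)$ on $[0,1]$ and $\phi(z)=0$ for $z>1$. Its derivative is Lipschitz. Set
$$p_j=\phi(j/m),\qquad d_j=\sqrt\delta\,\phi'(j/m).$$
Then $\sum_{j\ge1} p_j=m/2$, $\sum_{j\ge1} d_j=0$ and $d_j^2\le4\pi^2\delta p_j$. Since $1/m=\delta^{3/2}$,
$$p_{j+l}=p_j+l\delta\,d_j+O\big(\delta(l\delta)^2\big),\qquad d_{j+l}=d_j+O(\delta\cdot l\delta).$$
For a sequence $f$, write $(\mathcal K_\tau f)_j=\sum_{l\ge1}\delta e^{-l\delta\tau}f_{j+l}$. Summing geometric series gives, uniformly in $\tau\in[s/2,H]$,
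$$(\mathcal K_\tau p)_j=\frac{p_j}\tau+\frac{d_j}{\tau^2}+O(\delta),\qquad(\mathcal K_\tau d)_j=\frac{d_j}\tau+O(\delta).\tag{15}$$

Define
$$\Phi_j(\tau)=p_j\,\tau\ln\frac H\tau-d_j\Big(\ln\frac H\tau+\frac\tau H-1\Big).$$
Then $\Phi_j(H)=0$ and $-\Phi_j'(\tau)=p_j\ln(\tau/s)-d_j(1/\tau-1/H)$. By (15), the terms in $d_j$ cancel in the following sum:
$$-\Phi_j'(\tau)+(\mathcal K_\tau\Phi(\tau))_j=p_j+O(\delta),\qquad\tau\in[s/2,H].\tag{16}$$

Let $y_j=(-\Phi_j')^+$ on $[s/2,H]$ and $y_j=0$ earlier. Put $Y_j(\tau)=\int_\tau^Hy_j$. We claim that
$$y_j(\tau)+(\mathcal K_\tau Y(\tau))_j\ge p_j-O(\delta)\qquad\text{for all }\tau\in[0,H].\tag{17}$$
For $\tau\ge s/2$, this follows from (16) and $Y\ge\Phi$. For $\tau<s/2$, the function $Y$ is nonnegative and nonincreasing, so
$$(\mathcal K_\tau Y(\tau))_j\ge(\mathcal K_{s/2}\Phi(s))_j=2p_j+O(|d_j|+\delta)\ge p_j-O(\delta).$$
The last step uses $|d_j|\le2\pi\sqrt{\delta p_j}$.

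**Step 3: Its value.** If $p_j=0$, then $d_j=0$ and $y_j=0$. Otherwise, $-\Phi_j'(\tau)$ can differ in sign from $\tau-s$ only when $|\tau-s|=O(|d_j|/p_j)$. At such points its absolute value is $O(|d_j|)$. Thus
$$Y_j(0)=\Phi_j(s)+O(d_j^2/p_j)=\Phi_j(s)+O(\delta),$$
and $\sum_jY_j(0)=sm/2+O(m\delta)$.

Multiply (14) by $y_i(t)$, integrate over $t$, and sum over $i$. This gives
$$\sum_{j=1}^m\int_0^Ha_j(\tau)\big[y_j(\tau)+(\mathcal K_\tau Y(\tau))_j\big]\,d\tau\le\frac{sm}2+O(m\delta).$$
By (13), (17) and $0\le a_j\le1$, the left side is at least $\rho m/2-O(m\delta)$. Therefore
$$\rho\le s+O(\delta)=\frac{1+h}e+O(m^{-2/3}).\qquad\square$$
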